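# Chirp packings and existence in an extension of Pauli's phase retrieval problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence side of Pauli's problem for the fractional Fourier transform $\mathcal F_\alpha$. For any finite set of angles and in any dimension, we show that large dilates of $f_1,\dots,f_n$ are asymptotically the moduli $|\mathcal F_{\alpha_j}\varphi|$ of one function $\varphi$ if and only if the $f_j^2$ are projections of one positive measure on phase space. In quantum mechanical terms, at large scale pure states attain in total variation every finite family of quadrature densities that mixed states attain weakly.

We also solve the problem exactly on a window, with asymptotically optimal energy, and, on the line, in the uniform norm under a support constraint. The proofs rest on functions that are nearly flat at all $n$ angles with independently prescribed heights, which we pack by means of a hypergraph matching.

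*Keywords:* Fractional Fourier transform; Pauli problem; phase retrieval; beam shaping; flat polynomials.

## I. Introduction

Pauli [12] asked whether a wave function with given position and momentum densities is unique, if such a function exists. Most later work concerns uniqueness. In optics existence matters just as much: to design a hologram is to find one coherent wave with prescribed intensities in several planes.

Both settings are described by the Fractional Fourier Transform (FrFT). For $\alpha\notin\pi\mathbb Z$ and $\varphi\in L^1\cap L^2(\mathbb R^d)$, it is given by
$$
\mathcal F_\alpha\varphi(x)=c_\alpha^d\int_{\mathbb R^d}e^{i\pi(|x|^2+|y|^2)\cot\alpha-2i\pi x\cdot y/\sin\alpha}\varphi(y)\,dy,\qquad |c_\alpha|=|\sin\alpha|^{-1/2},
$$
and $\mathcal F_0$ is the identity. Our question is the following.

**Existence Problem for Multiple Fractional Fourier Transforms.**
*Let $n\ge2$ and $0\le\alpha_1<\dots<\alpha_n<\pi$. For which $f_1,\dots,f_n\geq0$ is there a $\varphi\in L^2(\mathbb R^d)$ such that $|\mathcal F_{\alpha_j}\varphi|=f_j$ for every $j$, exactly or up to a small error?*

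In quantum mechanics, a state is a positive operator of trace one, and it is pure if it is the projection onto a unit vector $\varphi$. The quadrature $Q_\alpha=Q\cos\alpha+P\sin\alpha$ then has density $|\mathcal F_\alpha\varphi|^2$. At unit scale, every uncertainty principle restricts these densities. We consider the dilates
$$
f^R(x)=f(x/R),\qquad R\to\infty,
$$
which correspond to the semiclassical limit, or to short wavelengths in optics. Write $\mathcal F_j=\mathcal F_{\alpha_j}$ and
$$
\pi_j(q,p)=q\cos\alpha_j+p\sin\alpha_j,\qquad (q,p)\in\mathbb R^{2d}.
$$

**Definition.** The family $(f_1,\dots,f_n)$ is *classical* if there is a positive measure $\mu$ on $\mathbb R^{2d}$ such that $(\pi_j)_*\mu=f_j^2\,dx$ for every $j$.

The uniqueness question for several angles was raised by Jaming [6]. Carmeli, Heinosaari, Schultz and Toigo [3] showed that three angles never suffice. Andreys and Jaming [1], following Janssen [7], treated all finite sets of angles with rational cotangents. Fang and Hou [5] have now proved that no finite set suffices.

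Less is known about existence. For $n=2$, stationary phase turns an optimal transport map into an approximate solution $f_1^Re^{iS}$; see [14] and its references. This uses up the only free function $S$. For $n\ge3$ there are $n$ real equations for two real unknown functions. Superposing many waves with random phases produces speckle, so that the intensities are correct only on average.

The one general existence result we know for $n\ge3$ is in [1, Section III]: arbitrary bounded moduli can be approximated on an interval $[-T,T]$. The solution is a sum of $n$ waves, each of which serves one angle and is sent outside the interval at the others. For data of equal norms, only about $1/n$ of the energy is thus in the interval. The authors also point out that their theorem may fail under a support constraint.

We show that, although the problem is overdetermined, the classical obstruction is the only one at large scale.

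**Main Theorem.**
*Let $f_1,\dots,f_n\in L^2(\mathbb R^d)$ be non-negative, of norm $1$. The following are equivalent.*

*(i) The family $(f_1,\dots,f_n)$ is classical.*

*(ii) There are $\varphi_R\in L^2(\mathbb R^d)$ such that $|\mathcal F_1\varphi_R|=f_1^R$ and, for every $j$,*
$$
R^{-d/2}\,\big\|\,|\mathcal F_j\varphi_R|-f_j^R\big\|_{L^2(\mathbb R^d)}\longrightarrow0\qquad(R\to\infty).
$$

*(iii) There are states $\varrho_R$, pure or mixed, in which the law of $Q_{\alpha_j}/R$ converges weakly to $f_j^2\,dx$ for every $j$.*

For example, every projection of the measure $(1-|z|^2)^{-1/2}dz$ on the unit disc is uniform on $[-1,1]$. Hence there are unimodular functions on $[-R,R]$ whose transforms at any prescribed finite set of angles have modulus asymptotic to $\mathbf 1_{[-R,R]}$, in the sense of (ii).

As in [1, 7], we add functions whose transforms occupy essentially disjoint sets at every angle. Here, however, these sets must also fill almost all the space, and the heights must be correct. A truncated chirp is nearly flat at all $n$ angles, but its heights cannot be chosen independently. We adjust them by applying a beam splitter in each of the $n$ representations. A matching theorem of Kahn [9] then packs the resulting *tiles* at all angles at once.

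The beam splitters are smoothed versions of Littlewood's polynomials [10], used in the manner of fan-out gratings [4]. As far as we know, the use of hypergraph matchings to keep the spectra of chirps apart originates in [11], for a single Fourier transform.

We complete the Main Theorem with two results that address the limitations of the approximation theorem in [1].

**The exact problem on a window** (Theorem III.2). *Positive continuous moduli on a cube can be attained exactly. At large scale, the least energy needed is asymptotically the least mass of a phase space measure that has the required projections on the cube.*

**The problem with a support constraint** (Theorem IV.1). *For $d=1$ and continuous classical data, with $f_1$ positive on a compact aperture, the convergence can be made uniform on $\mathbb R$ while $|\varphi_R|=f_1^R$ holds exactly.*

The second result is a multi-angle analogue of Kahane's ultraflat polynomials [8]. We obtain no rate of convergence in any of these theorems.

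Section II constructs and packs the tiles, and proves the Main Theorem. Sections III and IV prove the two complements. The Appendix contains a discrepancy lemma.

## II. The main theorem

### A. Chirps and the Fractional Fourier Transform

For $z=(q,p)$ let $W(z)\varphi(x)=e^{2i\pi p\cdot(x-q/2)}\varphi(x-q)$. We use the following standard facts.

1. $\mathcal F_\alpha$ is unitary, preserves the Schwartz class $\mathcal S$, and fixes $\gamma(x)=2^{d/4}e^{-\pi|x|^2}$. Moreover $\mathcal F_\alpha\mathcal F_\beta=\mathcal F_{\alpha+\beta}$.
2. $W(z)W(z')$ is a unimodular multiple of $W(z+z')$, and $\langle W(z)\varphi,\varphi\rangle\to0$ as $|z|\to\infty$.
3. $\mathcal F_\alpha W(q,p)=W(q\cos\alpha+p\sin\alpha,\,-q\sin\alpha+p\cos\alpha)\mathcal F_\alpha$. In particular $|\mathcal F_jW(z)\varphi|(x)=|\mathcal F_j\varphi|(x-\pi_jz)$.

For $\chi\in\mathcal S(\mathbb R)$ define $\chi_t$ by $\widehat{\chi_t}(\xi)=e^{-i\pi t\xi^2}\widehat\chi(\xi)$. Then $\chi_t-\chi=O(t)$ in $\mathcal S$ as $t\to0$. Completing the square gives, for $a\ne0$ and $L>0$,
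$$
\Big|\int_{\mathbb R}\chi(y/L)\,e^{i\pi ay^2-2i\pi y\xi}\,dy\Big|=|a|^{-1/2}\,\Big|\chi_{1/(aL^2)}\Big(\frac{\xi}{aL}\Big)\Big|. \tag{1}
$$

Put $s_{jk}=\sin(\alpha_j-\alpha_k)$, which is non-zero for $j\neq k$. Fix $\Psi(x)=c(1+|x|)^{-d-1}$, with $c>0$ so small that $\sum_{a\in\mathbb Z^d}\Psi(x-a)\le1$ for all $x$.

**Proposition II.1 (Tiles).**
*Let $0<\delta<1/2$. There exist $\eta\in(0,1/8)$ and $\ell_1,\dots,\ell_n>0$ with the following properties, where $B=[-\frac12+\eta,\frac12-\eta]^d$ and $\Phi=\mathbf 1_B+\delta\Psi$.*

*(a) For each $j$, the numbers $s_{kj}/\ell_k$, $k\ne j$, are linearly independent over $\mathbb Q$.*

*(b) Given $h_1,\dots,h_n>0$ and any sufficiently large $m$, there are integers $N_j$ with*
$$
m\le h_j\ell_j^dN_j\le(1+\delta)m \tag{2}
$$
*for which the following holds. For every $D$, there are $\tau\in\mathcal S(\mathbb R^d)$ with $\|\tau\|_2^2\ge(1-\delta)m$, and sets $S_j\subset\mathbb Z^d$ of $N_j$ points at mutual distances greater than $D$, such that*
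$$
|\mathcal F_j\tau(\ell_j(x-y))|\le\sqrt{h_j}\sum_{s\in S_j}\Phi(x-s)\qquad(x\in\mathbb R^d,\ |y|_\infty\le\eta). \tag{3}
$$

*Proof.* Let $\delta_1>0$ be small in terms of $\delta,n,d$. Choose $\eta$ and an even $\chi\in C_c^\infty(\mathbb R)$, supported in $[-\frac12+3\eta,\frac12-3\eta]$, with $0\le\chi\le1$ and $\|\chi\|_2^2>1-\delta_1$.

*Step 1: a chirp.* Set
$$
\varphi_0(x)=L^{-d/2}\chi^{\otimes d}(x/L)\,e^{i\pi b|x|^2},\qquad \ell_j=L\,|\cos\alpha_j+b\sin\alpha_j|.
$$
The functions $b\mapsto(\cos\alpha_k+b\sin\alpha_k)^{-1}$ have distinct poles, except that one of them may be constant. They are therefore linearly independent, and each non-trivial rational relation in (a) holds for only finitely many $b$. Fix $b$ such that all $\ell_j$ are positive and (a) holds. This choice does not depend on $L$.

By (1), $|\mathcal F_j\varphi_0(\ell_jx)|=\ell_j^{-d/2}|\chi_{t_j}^{\otimes d}(x)|$ with $t_j=O(L^{-2})$. Since $\Psi$ is bounded below on $B$, for $\delta_1$ small and $L$ large we have
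$$
(1+\delta_1)\,|\mathcal F_j\varphi_0(\ell_j(x-y))|\le\ell_j^{-d/2}\,\Phi(x)\qquad(|y|_\infty\le2\eta). \tag{4}
$$
Fix such an $L$.

*Step 2: a beam splitter.* For $M\in\mathbb N$ let $I_M=\mathbb Z\cap[-M/2,M/2)$ and
$$
Z_M(\xi)=\sum_{\nu\in I_M}c_{M,\nu}e^{2i\pi\nu\xi},\qquad c_{M,\nu}=M^{-1/2}\chi(\nu/M)e^{i\pi\nu^2/M}.
$$
This is a section of the Zak transform of a truncated chirp. Poisson summation and (1) give
$$
|Z_M(\xi)|\le\sum_{l\in\mathbb Z}|\chi_{1/M}(l-\xi)|\le1+O(1/M).
$$
Hence, for large $M$,
$$
\|Z_M\|_\infty\le1+\delta_1,\qquad |c_{M,\nu}|\le M^{-1/2},\qquad\sum_\nu|c_{M,\nu}|^2>1-\delta_1 .
$$

*Step 3: the tile.* Define $A>0$ by $A^{n-1}\prod_kh_k\ell_k^d=m$, and put
$$
M_k=\lceil Ah_k\ell_k^d\rceil,\qquad N_j=\prod_{k\ne j}M_k .
$$
For large $m$, (2) holds and Step 2 applies to every $M_k$.

Let $\iota=(1,0,\dots,0)\in\mathbb R^d$ and $\mathbf e_k=(-\iota\sin\alpha_k,\iota\cos\alpha_k)$, so that $\pi_j\mathbf e_k=s_{jk}\iota$. For parameters $\lambda_k>0$ define
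$$
G_k=\sum_{\nu\in I_{M_k}}c_{M_k,\nu}W(\nu\lambda_k\mathbf e_k),\qquad\tau=\sqrt m\,G_1\cdots G_n\varphi_0 .
$$
By Fact 3, $\mathcal F_jG_j\mathcal F_j^{-1}$ is multiplication by $Z_{M_j}(\lambda_jx_1)$. Therefore
$$
|\mathcal F_jW(z)G_jW(z')\varphi_0|(x)\le(1+\delta_1)\,|\mathcal F_j\varphi_0|\big(x-\pi_j(z+z')\big).
$$
Expanding every $G_k$ except $G_j$, we obtain
$$
|\mathcal F_j\tau(x)|\le(1+\delta_1)\sqrt{\frac m{N_j}}\sum_{(\nu_k)_{k\ne j}}|\mathcal F_j\varphi_0|\Big(x-\sum_{k\ne j}\nu_k\lambda_ks_{jk}\,\iota\Big). \tag{5}
$$

By Dirichlet's theorem, there are arbitrarily large $\lambda_k$ for which every $\lambda_ks_{jk}/\ell_j$, $j\ne k$, is within $\eta/\sum_lM_l$ of an integer $a_{jk}$. Choose such values successively, with $1\ll\lambda_1\ll\dots\ll\lambda_n$. Then
$$
S_j=\Big\{\sum_{k\ne j}\nu_ka_{jk}\,\iota:\ \nu_k\in I_{M_k}\Big\}
$$
consists of $N_j$ points at mutual distances greater than $D$. Now (3) follows from (5), (4) and (2).

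Finally, the points $\sum_k\nu_k\lambda_k\mathbf e_k$ are as far apart as we wish. By Fact 2, $\|\tau\|_2^2$ is then as close as we wish to
$$
m\,\|\chi\|_2^{2d}\prod_k\sum_\nu|c_{M_k,\nu}|^2>(1-\delta_1)^{d+n}m>(1-\delta)m.\qquad\square
$$

### B. Packing the tiles

We use the following fractional form of the Frankl–Rödl–Pippenger theorem.

**Theorem (Kahn [9]).** *For every integer $\Delta$ and every $\delta>0$ there is $\beta>0$ with the following property. Let a finite hypergraph have edges with at most $\Delta$ vertices, and weights $t(e)\ge0$ such that*
$$
\sum_{e\ni x}t(e)\le1,\qquad\sum_{e\ni x,y}t(e)\le\beta\qquad\text{for all vertices }x\ne y .
$$
*Then it contains at least $(1-\delta)\sum_et(e)$ pairwise disjoint edges.*

Repeated edges are harmless, since their weights may be added.

**Theorem II.2.**
*Let $w\in C_c(\mathbb R^{2d})$ be non-negative, let $\rho_j$ be the density of $(\pi_j)_*(w\,dz)$, and let $g_j=\sqrt{\rho_j}$. There is a constant $C$ such that, for every $\delta\in(0,1/2)$ and all sufficiently large $R$, there is a finite family $(\psi_e)\subset\mathcal S(\mathbb R^d)$ for which every $u=\sum c_e\psi_e$ with $|c_e|=1$ satisfies*
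$$
|\mathcal F_ju|\le g_j^R+C\delta\ \text{ on }\mathbb R^d,\qquad\big\||\mathcal F_ju|-g_j^R\big\|_2^2\le C\delta R^d\qquad(1\le j\le n). \tag{6}
$$

*Proof.* Take $\eta$, $\ell_j$ and $\Phi$ from Proposition II.1.

*Step 1: a finite stock of tiles.* The functions $\rho_j\circ\pi_j$ are continuous, and positive on $\{w>0\}$. A partition of unity gives finitely many non-negative $w_r\in C_c$ and numbers $h_{r,j}>0$ such that
$$
\sum_rw_r\le w,\qquad\int\Big(w-\sum_rw_r\Big)\le\delta,\qquad h_{r,j}\le\rho_j\circ\pi_j\le(1+\delta)h_{r,j}\ \text{ on }\operatorname{supp}w_r .
$$
Let $\rho_{r,j}$ be the projections of $w_r$. Then $\sum_r\rho_{r,j}/h_{r,j}\le1+\delta$ everywhere.

Choose one $m$ that is large enough for every $r$, and let $N_{r,j}$ be the integers in (2). Let $\beta$ be given by Kahn's theorem for $\Delta=\max_r\sum_jN_{r,j}$, and fix an integer $J\ge1/\beta$.

For each $r$, choose $J$ tiles $\tau_{r,i}$ with sets $S_{r,i,j}$, each time taking $D$ larger than the diameters of the previous sets. For fixed $r$ and $j$, a non-zero vector then belongs to $S_{r,i,j}-S_{r,i,j}$ for at most one $i$. Nothing chosen so far depends on $R$.

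*Step 2: a weighted hypergraph.* The vertex $(j,a)\in\{1,\dots,n\}\times\mathbb Z^d$ represents the cell $\ell_j(a+[-\frac12,\frac12]^d)$ at the angle $\alpha_j$. For $v=(v_1,\dots,v_n)\in(\mathbb Z^d)^n$ put
$$
\Omega(v)=\{z\in\mathbb R^{2d}:\ |\pi_jz/\ell_j-v_j|_\infty\le\eta\ \text{ for all }j\}.
$$
These sets are pairwise disjoint. To each $(r,i,v)$ associate the edge $\bigcup_j\{j\}\times(v_j+S_{r,i,j})$, with weight
$$
t(r,i,v)=\frac1{Jm(2\eta)^{nd}R^d}\int_{\Omega(v)}w_r(z/R)\,dz .
$$
Keep only the finitely many edges of positive weight. We claim that, uniformly in $a$ as $R\to\infty$,
$$
\sum_{v:\,v_j=a}t(r,i,v)=\frac{\ell_j^d}{Jm}\,\rho_{r,j}(\ell_ja/R)+o(1). \tag{7}
$$

Indeed, parametrize a fibre $\{\pi_jz=x\}$ by $z=z_0+(-y\sin\alpha_j,y\cos\alpha_j)$, $y\in\mathbb R^d$. On it, $\pi_kz/\ell_k$ equals a constant plus $y\,s_{kj}/\ell_k$. By (a) and Weyl's theorem, $(\pi_kz/\ell_k)_{k\ne j}$ equidistributes in $\mathbb T^{(n-1)d}$ as $y$ runs over a large cube, uniformly in $z_0$ and in the position of the cube.

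The $n-1$ conditions $\operatorname{dist}_\infty(\pi_kz/\ell_k,\mathbb Z^d)\le\eta$ thus select a proportion $(2\eta)^{(n-1)d}+o(1)$ of each cube of side $\sqrt R$. On such a cube $w_r(\cdot/R)$ oscillates by $o(1)$. Its integral over the selected part of the fibre is therefore
$$
R^d\big((2\eta)^{(n-1)d}\rho_{r,j}(x/R)+o(1)\big).
$$
Integrating over $|x/\ell_j-a|_\infty\le\eta$ proves (7).

*Step 3: the matching.* By (7) and (2), the edges with label $(r,i)$ that contain $(j,a)$ have total weight at most
$$
\frac{1+\delta}{J}\cdot\frac{\rho_{r,j}(\ell_ja/R)}{h_{r,j}}+o(1).
$$
We deduce three uniform bounds.

- Summing over $r$ and $i$, the weight through one vertex is at most $(1+\delta)^2+o(1)$.
- For two vertices $(j,a)\neq(j,a')$, at most one $i$ contributes for each $r$. The weight through both is at most $(1+\delta)^2/J+o(1)$.
- For two vertices $(j,a)$ and $(k,a')$ with $j\ne k$, only boundedly many pairs $(v_j,v_k)$ occur. Since $(\pi_j,\pi_k)$ is invertible, the corresponding sets $\Omega(v)$ have bounded total measure. The weight through both is $O(R^{-d})$.

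So Kahn's theorem applies to $(1+\delta)^{-3}t$ for large $R$. Summing (7) over $r$, $i$ and the $O(R^d)$ relevant values of $a$ gives $\sum t=(\sum_r\int w_r+o(1))R^d/m$. We obtain a set $\mathcal M$ of pairwise disjoint edges with
$$
m\,|\mathcal M|\ge\Big(\int w-C\delta\Big)R^d. \tag{8}
$$

*Step 4: the functions.* For $e\in\mathcal M$ with label $(r,i,v)$, pick $z_e\in\Omega(v)$ with $w_r(z_e/R)>0$, and set $\psi_e=W(z_e)\tau_{r,i}$. By (3),
$$
|\mathcal F_j\psi_e(\ell_jx)|\le g_j(\pi_jz_e/R)\sum_{a:\,(j,a)\in e}(\mathbf 1_B+\delta\Psi)(x-a). \tag{9}
$$
Each vertex is used at most once, the cubes $a+B$ are disjoint, and $\ell_ja=\pi_jz_e+O(1)$ when $(j,a)\in e$. Since $g_j$ is uniformly continuous, for large $R$,
$$
\Sigma_j:=\sum_e|\mathcal F_j\psi_e|\le g_j^R+C\delta .
$$
This gives the first part of (6).

Let $B_0$ be a ball centred at $0$ that contains every $\operatorname{supp}g_j$ in its interior. Outside $RB_0$, (9) gives $\Sigma_j(x)=O(R^d|x|^{-d-1})$, so the integral of $\Sigma_j^2$ there is $O(R^{d-2})$. Hence $\|\Sigma_j\|_2^2\le(\int w+C\delta)R^d$. On the other hand,
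$$
|\mathcal F_ju|^2\ge2\sum_e|\mathcal F_j\psi_e|^2-\Sigma_j^2 .
$$
Together with (8) and $\|\psi_e\|_2^2\ge(1-\delta)m$, this yields
$$
\int_{RB_0}|\mathcal F_ju|^2\ge\Big(\int w-C\delta\Big)R^d .
$$
Let $G=g_j^R+C\delta$ be the majorant above. Integrating $(G-|\mathcal F_ju|)^2\le G^2-|\mathcal F_ju|^2$ over $RB_0$ gives the second part of (6). $\square$

### C. Application to the generalized Pauli problem

Recall that the Husimi function $z\mapsto\langle\varrho W(z)\gamma,W(z)\gamma\rangle$ of a state $\varrho$ is a probability density. Its image under $\pi_j$ is the law of $Q_{\alpha_j}$ convolved with $\gamma^2$. For the angle $0$ this is Plancherel's formula, and the general case follows from Facts 1 and 3.

*Proof of the Main Theorem.* (i)$\Rightarrow$(ii). Mollifying and then truncating $\mu$ gives a non-negative $w\in C_c$ whose projections $\rho_j$ are as close as we wish to $f_j^2$ in $L^1$. Note that $\|\sqrt{\rho_j}-f_j\|_2^2\le\|\rho_j-f_j^2\|_1$. Theorem II.2 and a diagonal argument give $u_R$ with
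$$
\big\||\mathcal F_ju_R|-f_j^R\big\|_2=o(R^{d/2})\qquad\text{for every }j.
$$
Define $\varphi_R$ by $\mathcal F_1\varphi_R=f_1^Re^{i\arg\mathcal F_1u_R}$, with $\arg0=0$. Then $\|\varphi_R-u_R\|_2=o(R^{d/2})$, and (ii) follows by unitarity.

(ii)$\Rightarrow$(iii). Take the pure states given by $R^{-d/2}\varphi_R$. The laws even converge in total variation.

(iii)$\Rightarrow$(i). Let $\mu_R$ be the image of the Husimi measure of $\varrho_R$ under $z\mapsto z/R$. Its projections converge weakly to $f_j^2\,dx$. Since $(\pi_1,\pi_2)$ is invertible, the $\mu_R$ are tight along any sequence $R\to\infty$. Any weak limit has the required projections. $\square$

A further diagonal argument gives the following.

**Corollary II.3.** *Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^{2d}$, and let $\mathcal A$ be a countable set of angles. There are pure states in which, for every $\alpha\in\mathcal A$, the law of $Q_\alpha/R$ converges in total variation to the corresponding projection of $\mu$.*

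**Remark.** The family in Theorem II.2 has of the order of $R^d$ members, and their phases are free. Classical data therefore have tori of approximate solutions of large dimension, as in the non-uniqueness examples of [1].

## III. Exact Pauli Problem on a window

A modulus that is too small can be raised by a rapid oscillation. This is the usual mechanism of convex integration, and a related correction is used in [5]. For $|a|<g$ and $|\zeta|=1$, let
$$
H(a,g,\zeta)=\frac{(g^2-|a|^2)\zeta}{g+\bar a\zeta}=\sum_{l\ge1}\frac{(g^2-|a|^2)(-\bar a)^{l-1}}{g^l}\,\zeta^l. \tag{10}
$$
Since $a+H=g(a+g\zeta)/(g+\bar a\zeta)$, we have $|a+H|=g$.

**Lemma III.1.**
*Let $g_1,\dots,g_n$ be continuous on a compact cube $K$, and let $u\in\mathcal S$ satisfy $|\mathcal F_ju|<g_j$ on $K$. For every $\varepsilon>0$ there is $\varphi\in L^2(\mathbb R^d)$ such that $|\mathcal F_j\varphi|=g_j$ a.e. on $K$ for all $j$, and*
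$$
\|\varphi-u\|_2^2\le\sum_j\int_K\big(g_j^2-|\mathcal F_ju|^2\big)+\varepsilon .
$$

*Proof.* For functions $v=(v_k)$ supported in $K$, let $(\mathcal Tv)_j$ be the restriction to $K$ of $\sum_{k\ne j}\mathcal F_j\mathcal F_k^{-1}v_k$. The kernels are smooth, so $\mathcal T$ is compact from $L^2(K)^n$ to $C(K)^n$. Moreover, all $\mathcal Tv$ with $|v_k|\le2g_k$ have a common Lipschitz constant $\Lambda$.

Take $\kappa>0$ with $|\mathcal F_ju|+2\kappa\le g_j$ on $K$. Let $\mathcal K\subset C(K)^n$ be the compact convex set of $\Lambda$-Lipschitz tuples $r$ with $|r_j|\le\kappa$. For $r\in\mathcal K$ put
$$
v^\lambda[r]_k(x)=\mathbf 1_K(x)\,H\big(\mathcal F_ku(x)+r_k(x),\,g_k(x),\,e^{i\lambda x_1}\big).
$$
By (10) and the Riemann–Lebesgue lemma, $v^\lambda[r]\to0$ weakly as $\lambda\to\infty$. The maps $r\mapsto v^\lambda[r]$ are Lipschitz for the uniform norm, uniformly in $\lambda$. As $\mathcal K$ is compact, both $\|\mathcal Tv^\lambda[r]\|_\infty$ and $\langle v^\lambda[r]_k,\mathcal F_ku\rangle$ tend to $0$ uniformly on $\mathcal K$.

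For large $\lambda$, the map $r\mapsto\mathcal Tv^\lambda[r]$ thus sends $\mathcal K$ into itself. By Schauder's theorem it has a fixed point $r$. Put $v=v^\lambda[r]$ and $\varphi=u+\sum_k\mathcal F_k^{-1}v_k$. On $K$, the function $\mathcal F_j\varphi=\mathcal F_ju+r_j+v_j$ has modulus $g_j$. Finally,
$$
\begin{aligned}
\|\varphi-u\|_2^2&=\sum_j\int_K\big(|v_j|^2+\operatorname{Re}(v_j\bar r_j)\big)\\
&=\sum_j\Big(\int_K\big(g_j^2-|\mathcal F_ju|^2\big)-2\operatorname{Re}\langle v_j,\mathcal F_ju\rangle\Big)+O(\kappa).
\end{aligned}
$$
It suffices to take $\kappa$ small and then $\lambda$ large. $\square$

With $u=0$, the lemma shows that exact solutions on a cube exist at every scale. We now determine their energy.

**Theorem III.2.**
*Let $f_1,\dots,f_n$ be continuous and positive on $K=[-T,T]^d$. Define*
$$
\begin{aligned}
E_R&=\inf\big\{\|\varphi\|_2^2:\ |\mathcal F_j\varphi|=f_j^R\text{ a.e. on }RK\text{ for all }j\big\},\\
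E&=\inf\big\{\mu(\mathbb R^{2d}):\ \mu\ge0,\ (\pi_j)_*\mu=f_j^2\,dx\text{ on the interior }K^\circ\text{ for all }j\big\}.
\end{aligned}
$$
*Then $R^{-d}E_R\to E$. In particular, if the $f_j$ extended by zero are classical, there are exact solutions with only a fraction $o(1)$ of their energy outside $RK$ at each angle.*

*Proof. Upper bound.* Let $\mu$ be a finite admissible measure, and let $\varepsilon>0$ be small. Dilate $(1-\varepsilon)\mu$ by a factor slightly larger than $1$, and mollify it at a much smaller scale. On $K$, the projections then lie between $(1-2\varepsilon)f_j^2$ and $(1-\varepsilon/2)f_j^2$. After a truncation we get $w\in C_c$ with
$$
\int w\le\mu(\mathbb R^{2d}),\qquad\rho_j\le(1-\varepsilon/2)f_j^2\ \text{ on }K,\qquad\int_K(f_j^2-\rho_j)=O(\varepsilon).
$$
Apply Theorem II.2 with $\delta$ small. For large $R$, it gives $u$ with $|\mathcal F_ju|<f_j^R$ on $RK$ and
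$$
\|u\|_2^2\le\big(\mu(\mathbb R^{2d})+\varepsilon\big)R^d,\qquad\int_{RK}\big((f_j^R)^2-|\mathcal F_ju|^2\big)=O(\varepsilon)R^d .
$$
Lemma III.1 gives an exact solution with $\|\varphi-u\|_2^2=O(\varepsilon)R^d$. Hence $\limsup R^{-d}E_R\le E$.

*Lower bound.* Let $\varphi_R$ be exact solutions with $R^{-d}\|\varphi_R\|_2^2\to E'<\infty$ along a sequence. Let $\mu_R$ be the image of $R^{-d}|\langle\varphi_R,W(z)\gamma\rangle|^2dz$ under $z\mapsto z/R$. Then $\mu_R(\mathbb R^{2d})\to E'$, and
$$
\int\theta\circ\pi_j\,d\mu_R\longrightarrow\int\theta f_j^2\qquad(\theta\in C_c(K^\circ)).
$$
Pass to a vague limit $\mu_0$. The measures $\nu_j=f_j^2\,dx-(\pi_j)_*\mu_0$ are positive on $K^\circ$.

The strips $\pi_j^{-1}(K)$ meet pairwise in bounded sets. So for $0\le\theta\le1$, the continuous function $1-\sum_j\theta\circ\pi_j$ is non-negative outside a compact set. Its integral is therefore lower semicontinuous under vague convergence, which gives
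$$
E'-\sum_j\int\theta f_j^2\ \ge\ \int\Big(1-\sum_j\theta\circ\pi_j\Big)d\mu_0 .
$$
Letting $\theta$ increase to $\mathbf 1_{K^\circ}$, we get $E'\ge\mu_0(\mathbb R^{2d})+\sum_j\nu_j(K^\circ)$.

Lift $\nu_j$ to phase space by $x\mapsto(x\cos\alpha_j,x\sin\alpha_j)+t\mathbf e_j$. For large $t$, the lift projects to $\nu_j$ under $\pi_j$ and misses all the other strips. Adding these lifts to $\mu_0$ gives an admissible measure of mass at most $E'$. Thus $E\le E'$. $\square$

## IV. Approximate Pauli Problem with a support constraint

**Theorem IV.1.**
*Let $d=1$ and $\alpha_1=0$. Let $f_1$ be continuous and positive on $[-T,T]$ and zero elsewhere, and let $f_2,\dots,f_n\in C_c(\mathbb R)$ be non-negative. Assume that $\|f_j\|_2=1$ for all $j$. The family is classical if and only if there are $\varphi_R$ such that*
$$
|\varphi_R|=f_1^R\quad\text{and}\quad\big\||\mathcal F_j\varphi_R|-f_j^R\big\|_{L^\infty(\mathbb R)}\to0\qquad(2\le j\le n).
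$$

The solution of Theorem II.2 is too small on a set of small relative measure. We fill this set with a random oscillation, following Kahane [8], and control its effect at the other angles by discrepancy theory, as in [2].

*Proof.* Since the norms are equal and the supports are compact, the stated convergence implies (ii) of the Main Theorem. This proves that the family must be classical.

Conversely, let $\mu$ have projections $f_j^2\,dx$. It is compactly supported. Multiply it by a constant slightly below $1$, contract it by a factor much closer to $1$, and mollify it at a still smaller scale. This gives $w\in C_c$ such that $g_j$ is uniformly as close as we wish to $f_j$ for $j\ge2$, and
$$
g_1<f_1\ \text{ on }[-T,T],\qquad\operatorname{supp}g_1\subset[-T',T']\ \text{ for some }T'<T .
$$
Fix this $w$. It suffices to find, for each small $\varepsilon>0$ and all large $R$, a function $\varphi$ with $|\varphi|=f_1^R$ and $\big||\mathcal F_j\varphi|-g_j^R\big|\le C\varepsilon$ for $j\ge2$.

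Fix $\theta\in C_c^\infty(-T,T)$ with $0\le\theta\le1$ and $\theta=1$ on $[-T',T']$. Let $\Theta$ be multiplication by $\theta^R$. Parameters are chosen in the order $\varepsilon,\sigma,\delta,R$. Constants $C$ depend on none of them, whereas $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with the others fixed. Let $u=\sum\psi_e$ be the function constructed in Theorem II.2. In Steps 1–3 we fix $j\ge2$.

*Step 1: the local form of $u$.* Write $s_j=\sin\alpha_j$ and $U_j\varphi(x)=e^{-i\pi x^2\cot\alpha_j}\mathcal F_j\varphi(x)$. Direct computation gives, with a unimodular constant $c$,
$$
U_jW(q,p)\tau(x)=c\,e^{-2i\pi xq/s_j}\,U_j\tau\big(x-\pi_j(q,p)\big), \tag{11}
$$
$$
U_j\Theta\varphi=k_R*U_j\varphi,\qquad k_R(y)=\frac R{s_j}\widehat\theta\Big(\frac{Ry}{s_j}\Big),\qquad\int k_R(y)e^{2i\pi yq/s_j}dy=\theta(q/R). \tag{12}
$$

For a used vertex $(j,a)$, let $e(a)$ be its edge. Let $\xi_a$ be the trapezoidal cutoff equal to $1$ on $\ell_j(a+B)$ and supported in $J_a=\{|x/\ell_j-a|\le(1-\eta)/2\}$. By (9),
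$$
\Big|U_ju-\sum_a\xi_aU_j\psi_{e(a)}\Big|\le C\delta .
$$
Choose a function $q(x)$ with values in $[-T'R,T'R]$ and Lipschitz constant $O(R)$, equal to $\pi_1z_{e(a)}$ on $J_a$. Let $S$ be a primitive of $-q/s_j$. The stock of tiles is finite, so by (11) the function $A=e^{-2i\pi S}\sum_a\xi_aU_j\psi_{e(a)}$ has Lipschitz constant $O(1)$.

Put $b=|A|$. Interpolating $\arg A$ along shortest arcs on a sufficiently fine mesh, independent of $R$, gives a real function $\vartheta$ with $|A-be^{i\vartheta}|\le\delta$. Thus
$$
\big|U_ju-b\,e^{i\vartheta+2i\pi S}\big|\le C\delta, \tag{13}
$$
where $b$ and $\vartheta$ have Lipschitz constants $O(1)$.

*Step 2: filling the gaps.* Put $r=\max(b,g_j^R-\varepsilon)$. For small $\delta$, (6) gives $|r-g_j^R|\le\varepsilon$. Let $\mathrm J_0^{-1}$ be the inverse of the Bessel function $\mathrm J_0$ restricted to the interval from $0$ to its first positive zero. Define
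$$
Y(b,r,t)=r\exp\big(i\,\mathrm J_0^{-1}(b/r)\sin2\pi t\big),\qquad Y(0,0,t)=0 .
$$
This function is uniformly continuous on $\{0\le b\le r\le C\}\times\mathbb T$. It has modulus $r$, its mean in $t$ is $b$, and $Y(b,b,t)=b$.

Let $\omega_l$, $l\in\mathbb Z$, be independent and uniform on $\mathbb T$. On the block $l\le\sigma Rx\le l+1$, set
$$
t(x)=\omega_l+(\sigma Rx-l)\{\omega_{l+1}-\omega_l\}\pmod 1,
$$
where braces denote the fractional part. Then $t$ is $\sigma R$-Lipschitz, and each $t(x)$ is uniform on $\mathbb T$. Define
$$
V=\big(Y(b,r,t)-b\big)e^{i\vartheta+2i\pi S},\qquad v_j=\Theta U_j^{-1}V .
$$

Put $\Xi=Y(b,r,t)e^{i\vartheta}$. We have $S(x-y)-S(x)=yq(x)/s_j+O(Ry^2)$ and $\theta(q(x)/R)=1$. So (12) and (13) give
$$
\big|U_j(\Theta u+v_j)(x)-\Xi(x)e^{2i\pi S(x)}\big|\le\int|k_1(y)|\,|\Xi(x-y/R)-\Xi(x)|\,dy+C\delta+o(1).
$$
For bounded $y$, the functions $b,r,\vartheta$ change by $o(1)$ between $x$ and $x-y/R$, while $t$ changes by at most $\sigma|y|$. We can therefore choose $\sigma$, independently of $\delta$, so that the integral is at most $\varepsilon$ for large $R$. For every outcome $\omega$ we then have
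$$
\big||\mathcal F_j(\Theta u+v_j)|-g_j^R\big|\le C\varepsilon\quad\text{on }\mathbb R. \tag{14}
$$

*Step 3: the other angles.* We claim that, for small $\delta$, some outcome satisfies
$$
\|\mathcal F_kv_j\|_\infty\le\varepsilon\qquad\text{for all }k\ne j. \tag{15}
$$

The function $V$ is bounded by $C$ and has expectation zero at each point. It vanishes outside $\{b<g_j^R-\varepsilon\}\subset[-CR,CR]$. On every block that meets this set, $|\mathcal F_ju|\le g_j^R-\varepsilon/2$. By (6), the number of such blocks is at most
$$
N=\lceil C\varepsilon^{-2}\delta\sigma R^2\rceil .
$$

Put $\Gamma_1(x)=\int e^{2i\pi xy/s_j}V(y)\,dy$, and $\Gamma_k=U_kv_j$ for $k\notin\{1,j\}$. Then $|\mathcal F_kv_j|\le C|\Gamma_k|$. Each $\Gamma_k$ has spectrum in $[-CR,CR]$, because $V$ and $v_j$ are supported in such an interval. For $k\notin\{1,j\}$, the kernel of $V\mapsto\Gamma_k$ is a constant multiple of
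$$
\int\theta(\xi/R)\,e^{i\pi(\cot\alpha_k-\cot\alpha_j)\xi^2-2i\pi\xi(x/s_k-y/s_j)}\,d\xi .
$$
By (1), this kernel is bounded by $C$. For a suitable constant $C_1\ge T$, it is $O(R^{-2})$ when $y\in\operatorname{supp}V$ and $|x|\ge C_1R$. Since $v_j$ itself vanishes for $|x|\ge C_1R$, it remains to bound the $\Gamma_k$ on $|x|\le C_1R$.

By oversampling, there are a constant $C_2$ and a fixed $\zeta\in\mathcal S$ such that
$$
\Gamma_k(x)=\sum_{l\in\mathbb Z}\Gamma_k\Big(\frac l{C_2R}\Big)\zeta(C_2Rx-l).
$$
As $|\Gamma_k|\le CR$, the sample points outside $[-2C_1R,2C_1R]$ contribute $o(1)$. We thus have at most $CR^2$ sample values to control.

Each of these values is a sum over at most $N$ blocks. The term from block $l$ is centred, depends only on $(\omega_l,\omega_{l+1})$, and is at most $C/(\sigma R)$ in modulus. By Lemma A.1, for some outcome all the sample values are bounded by
$$
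\frac C{\sigma R}\sqrt{N\log\Big(2+\frac{CR^2}N\Big)}\le C\sqrt{\frac\delta{\varepsilon^2\sigma}\log\Big(2+\frac{C\varepsilon^2}{\delta\sigma}\Big)} .
$$
This tends to $0$ with $\delta$, which proves (15).

*Step 4: the modulus on the aperture.* Let $\varphi'=\Theta u+\sum_{j\ge2}v_j$. It is continuous and supported in $[-TR,TR]$. By (14) and (15), $\big||\mathcal F_j\varphi'|-g_j^R\big|\le C\varepsilon$ for $j\ge2$. Also $|\varphi'|\le g_1^R+C\varepsilon<f_1^R$ on $[-TR,TR]$ when $\varepsilon$ is small. With $R$ now fixed, put
$$
\varphi=\varphi'+\mathbf 1_{[-TR,TR]}\,H\big(\varphi',f_1^R,e^{i\pi\lambda x^2}\big).
$$
Then $|\varphi|=f_1^R$. By (10), $\varphi-\varphi'=\sum_{l\ge1}a_l(x)e^{i\pi l\lambda x^2}$, where the $a_l$ do not depend on $\lambda$ and $\sum\|a_l\|_1<\infty$.

For $a\in C_c^\infty$ and $j\ge2$, (1) gives $\|\mathcal F_j[ae^{i\pi\lambda x^2}]\|_\infty\to0$ as $\lambda\to\infty$. Since $\mathcal F_j$ is bounded from $L^1$ to $L^\infty$, the same holds for every $a\in L^1$. Hence $\|\mathcal F_j(\varphi-\varphi')\|_\infty\le\varepsilon$ for large $\lambda$. $\square$

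## Appendix: A discrepancy lemma

Write $D(N,M)=\sqrt{N\log(2+M/N)}$, which increases with $N$. Spencer's theorem [13] states that, for $x_1,\dots,x_N\in\mathbb C^M$ with $\|x_l\|_\infty\le1$, there are signs such that $\|\sum\pm x_l\|_\infty\le CD(N,M)$. Here $C$ is an absolute constant.

**Lemma A.1.** *Let $(\omega_l)_{l\in\mathbb Z}$ be independent. For $l$ in a set of at most $N$ integers, let $X_l=X_l(\omega_l,\omega_{l+1})\in\mathbb C^M$ be centred, with $\|X_l\|_\infty\le1$. Then $\|\sum X_l\|_\infty\le CD(N,M)$ for some outcome.*

*Proof.* Suppose first that $X_l$ depends only on $\omega_l$. By the law of large numbers, for some large $k$ each $X_l$ has a list of $2^k$ values whose average has norm at most $1/N$.

Pair the entries of each list, and apply Spencer's theorem to the at most $2^{k-1}N$ half-differences. The signs select one entry from each pair. This halves every list and changes the sum of the averages by at most
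$$
C2^{1-k}D(2^{k-1}N,M)\le C2^{(1-k)/2}D(N,M).
$$
Repeat until each list has one entry. The errors form a geometric series, which proves this case.

In general, $X_l$ depends on one variable of even index and one of odd index. Let $X_l'$ be its conditional expectation given the even one. Group the $X_l'$ by their variable, at most two to a group. The first case gives values of the even variables for which $\|\sum X_l'\|_\infty\le CD(N,M)$. With these values fixed, the $X_l-X_l'$ are bounded centred functions of the odd variables. A second application of the first case concludes the proof. $\square$
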